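\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Wm}{W_{\mathrm{mm}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Max-Margin Token Selection by Mirror Descent:\\ Sharp Rates and Exponential Acceleration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A softmax attention layer trained by mirror descent with the potential $\frac1p\|W\|_p^p$ is known to converge locally, in direction, to the solution of an $\ell_p$ hard-margin problem that separates one token of each sequence from the others. We determine the worst-case rate of this convergence for every $p>1$. With a constant stepsize, the directional Bregman error after $k$ steps is $O((\log\log k/\log k)^2)$ for $p\ge2$ and $O((\log k)^{-2(p-1)})$ for $p<2$. Both bounds are attained, and they double the exponent of $\log k$ in the bounds of Julistiono, Ataee Tarzanagh, and Azizan. They hold on a wider cone of initializations and need no relative smoothness condition. We then normalize the gradient. For almost every dataset, a polynomial stepsize schedule gives the error $O(k^{-2})$, and a geometric warm-up followed by a geometric decay gives an error that is exponentially small in the number of steps.
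\end{abstract}

\section{Introduction}

An attention layer decides which tokens of its input reach the output, and the training algorithm shapes that decision. For a one-layer model with a fixed decoder, \citet{tlto,tlzo} showed that suitably initialized gradient descent (GD) aligns the key-query matrix with the solution of a support vector machine (SVM). This SVM separates a locally optimal token of each sequence from the remaining ones. \citet{vdt} obtained global convergence and a polynomial rate for normalized GD when the tokens are nearly orthogonal and the non-optimal tokens of each sequence have equal scores.

\citet{jta} extended the local theory to mirror descent (MD) with the potential $\psi=\frac1p\|\cdot\|_p^p$. Let $D(W)$ be the Bregman divergence between the directions of the $\ell_p$ SVM solution and of $W$. Their main theorem bounds $D(W(k))$ as in the first row of Table~\ref{tab}. It assumes that $W(0)$ is large and lies in a thin cone around the SVM solution, and that the stepsize $\eta$ makes $\psi-\eta\cL$ convex along the trajectory, where $\cL$ is the risk. We ask what the true rate is, and how much a stepsize schedule can improve it.

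\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lccc}
\hline
 & $1<p<2$ & $p=2$ & $p>2$\\
\hline
\citet{jta} & $\frac1{(\log k)^{p-1}}$ & $\frac{(\log\log k)^2}{\log k}$ & $\frac{\log\log k}{\log k}$\\
Theorem~\ref{thm:main}, every dataset & $\frac1{(\log k)^{2(p-1)}}$ & $\frac{(\log\log k)^2}{(\log k)^2}$ & $\frac{(\log\log k)^2}{(\log k)^2}$\\
Theorem~\ref{thm:main}, almost every dataset & $\frac1{(\log k)^{2(p-1)}}$ & $\frac1{(\log k)^2}$ & $\frac1{(\log k)^2}$\\
\hline
\end{tabular}
\caption{Bounds on $D(W(k))$ for locally optimal tokens and a constant stepsize. By Theorem~\ref{thm:lower}, every bound in the last two rows is attained.}
\label{tab}
\end{table}

\subsection{Contributions}

\textbf{The Sharp Rate for a Constant Stepsize.} Theorem~\ref{thm:main} proves the last two rows of Table~\ref{tab}. It allows any stepsize once the initial norm is large enough, and it enlarges the cone of initial directions. It also shows that $W(k)/\log k$ converges to the SVM solution itself, where \citet{jta} had $\|W(k)\|_p=\Omega(\log k)$. Theorem~\ref{thm:lower} gives matching lower bounds and identifies the source of the factor $\log\log k$: support tokens whose Lagrange multipliers vanish.

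\medskip\noindent
\textbf{A Quadratic Rate for Normalized MD.} Theorem~\ref{thm:poly} gives $D(W(k))=O(k^{-2})$ with normalized gradients. This holds for every dataset if $p=2$, and for almost every dataset otherwise. For the algorithm of \citet{vdt}, under their assumptions, the theorem improves their bound $O(k^{-1}\log^2k)$ to $O(k^{-2}\log^2k)$.

\medskip\noindent
\textbf{An Exponential Rate by Warm-Up and Decay.} Theorem~\ref{thm:exp} considers a stepsize that grows geometrically for $K$ steps and then shrinks geometrically for $K$ steps. For every $p>1$ and almost every dataset, the final error is $e^{-\Omega(K)}$. To our knowledge, the earlier directional rates for the attention SVM are at best polynomial.

\subsection{Additional Related Work}

\textbf{Rates for Gradient Descent.} For linear classification, \citet{soudry} proved the angle bound $O((\log\log k/\log k)^2)$ for all separable data and $O(1/\log^2k)$ for almost all. The case $p=2$ of Theorem~\ref{thm:main} is the counterpart for attention. \citet{jt21} obtained fast rates for normalized steps through a dual analysis, and \citet{wbl} treated large constant steps. \citet{wmw} proved Euclidean lower bounds under a condition that corresponds to the one in Theorem~\ref{thm:lower}(b). They also reached an exponential directional rate for linear classifiers by adding rescaling and projection steps to normalized GD, assuming positive multipliers and support vectors that span the data. Theorem~\ref{thm:exp} relies, as they do, on a restoring force that is bounded below away from the max-margin ray. It needs neither the extra steps nor the spanning assumption. Increasing stepsizes are also known to make the logistic \emph{risk} decay exponentially \citep{kale}.

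\medskip\noindent
\textbf{Rates for Mirror Descent.} For linear classifiers, \citet{sun22,sun23} proved a Bregman rate $O((\log k)^{-(p-1)})$ toward the regularized direction, and polynomial rates for a normalized variant. Theorem~\ref{thm:lower} shows that for attention the exponent of $\log k$ cannot in general exceed $2$. \citet{yang} proved the rate $\widetilde O(k^{-(1+\beta)/(p-1)})$ for normalized MD on linear classifiers, with smoothed potentials of degree $p\ge2$ and stepsizes of order $k^\beta$, $-1<\beta<0$. The exponent in Theorem~\ref{thm:poly}(a) is twice as large. \citet{jm} study the limit directions of mirror flow on homogeneous networks, a class that does not contain softmax attention.

\medskip\noindent
\textbf{Origins of the Techniques.} We read MD as a conditional gradient method on a dual problem, a viewpoint related to \citet{bach} and \citet{jt21}. Lemma~\ref{lem:split} is a form of the data decomposition of \citet{jt18}, and the logarithmic term in our comparator is modeled on that paper and on \citet{soudry}. Lemma~\ref{lem:cycle} is a variant of the perceptron cycling theorem \citep{bl}, which \citet{gelfand} used to explain the fast rate of herding. Geometrically decaying steps go back to subgradient methods \citep{goffin}. We prove all the versions that we use.

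\section{Preliminaries}

\paragraph{Notations.} Fix $p>1$ and put $q=p/(p-1)$. For a matrix, $\|\cdot\|_p$ is the entrywise $\ell_p$ norm, $|\cdot|$ is the Frobenius norm, and $\ip{\cdot}{\cdot}$ is the trace inner product. We write $x\asymp y$ if $x/y$ lies between two positive constants.

\paragraph{Attention model and empirical risk.} The data are triples $(X_i,y_i,z_i)_{i=1}^n$. The rows $X_{i1},\dots,X_{iT}\in\R^d$ of $X_i$ are the tokens, $T\ge2$, the label is $y_i\in\{\pm1\}$, and $z_i\in\R^d$ is the query. With a fixed decoder $v\in\R^d$ and the softmax map $\sigma$, the risk of $W\in\R^{d\times d}$ is
\[
\cL(W)=\frac1n\sum_{i=1}^n l\big(y_iv^\top X_i^\top\sigma(X_iWz_i)\big).
\]

\begin{assumption}\label{ass}
The loss $l:\R\to\R$ has a negative, locally Lipschitz derivative.
\end{assumption}

This is the assumption of \citet{jta}, with strict decrease read as $l'<0$. Their proofs, which divide by $l'$, read it in the same way.

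\paragraph{Mirror descent.} Let $\psi(W)=\frac1p\|W\|_p^p$ and $D_\psi(V,W)=\psi(V)-\psi(W)-\ip{\nabla\psi(W)}{V-W}$. We study the algorithm of \citet{jta} and its normalized version:
\begin{align}
\nabla\psi(W(k+1))&=\nabla\psi(W(k))-\eta\nabla\cL(W(k)),\tag{MD}\label{MD}\\
\nabla\psi(W(k+1))&=\nabla\psi(W(k))-\eta_k\frac{\nabla\cL(W(k))}{\|\nabla\cL(W(k))\|_q}.\tag{NMD}\label{NMD}
\end{align}

\paragraph{Attention SVM.} Fix token indices $\alpha=(\alpha_i)_{i=1}^n$. The score of a token is $\gamma_{it}=y_iv^\top X_{it}$. For each pair $j=(i,t)$ with $t\ne\alpha_i$, put
\[
A_j=(X_{i\alpha_i}-X_{it})z_i^\top,\qquad g_j=\gamma_{i\alpha_i}-\gamma_{it},\qquad w_j=-\tfrac1n\,l'(\gamma_{i\alpha_i})\,g_j .
\]
The margin of $W$ is $m(W)=\min_j\ip{A_j}{W}$. We assume that the problem
\[
\Wm=\argmin\{\|W\|_p:\ m(W)\ge1\}
\]
is feasible. Its support set is $\cS=\{j:\ip{A_j}{\Wm}=1\}$. The optimality conditions provide multipliers with
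\begin{equation}\label{kkt}
\nabla\psi(\Wm)=\sum_{j\in\cS}\lambda_jA_j,\qquad\lambda_j\ge0 .
\end{equation}
The directional error and the cones of initializations are
\[
D(W)=D_\psi\Big(\frac{\Wm}{\|\Wm\|_p},\frac{W}{\|W\|_p}\Big),\qquad
\cC_{\mu,R}=\{W:\ D(W)\le\mu,\ \|W\|_p\ge R\}.
\]

\begin{definition}[Admissible Matrices and Locally Optimal Tokens]\label{def:adm}
A matrix $W$ is \emph{admissible} if $m(W)>0$ and $g_j>0$ for every $j$ with $\ip{A_j}{W}=m(W)$. The tokens $\alpha$ are \emph{locally optimal} if $\Wm$ is admissible. The \emph{admissible radius} is
\[
\mu_*=\min\big\{1,\ \inf\{D(W):W\ne0\text{ is not admissible}\}\big\}.
\]
\end{definition}

Local optimality says that each support token scores lower than the selected token of its sequence. This is the notion of \citet{tlto}, with the support taken in the $\ell_p$ problem as in the proofs of \citet{jta}. Admissibility is an open condition, so local optimality implies $\mu_*>0$.

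The cone of \citet{jta} is chosen so thin that the margin is positive and is attained only by support pairs. Its radius is therefore below $\mu_*$, and it tends to zero as an inactive constraint approaches activity. An admissible matrix may attain its margin at any pair with $g_j>0$. In particular, if every $\alpha_i$ has the unique top score, then admissibility means only that $m(W)>0$.

\begin{definition}[Nondegeneracy Conditions]
Condition (SC), strict complementarity, holds if \eqref{kkt} has a solution with $\lambda_j>0$ for all $j\in\cS$. Condition (NZ) holds if $p=2$ or $\Wm$ has no zero entry.
\end{definition}

\begin{proposition}\label{prop:generic}
Fix $p$ and $\alpha$. Conditions \textup{(SC)} and \textup{(NZ)} hold for Lebesgue-almost every $(X_i,z_i)_{i=1}^n$ for which the SVM is feasible. The same is true for almost every $(X_i)_{i=1}^n$ in the self-attention model $z_i=X_{i1}$.
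\end{proposition}

\section{Convergence Rates of Mirror Descent for Optimizing Attention}

In all four theorems, Assumption~\ref{ass} holds, the tokens $\alpha$ are locally optimal, and $\mu\in(0,\mu_*)$ is arbitrary. Implied constants may depend on the problem, the stepsize parameters and $W(0)$.

\subsection{Optimizing Attention with a Constant Stepsize}

\begin{theorem}[Convergence Rate of \ref{MD}]\label{thm:main}
For every $\eta>0$ there is an $R$ such that, if $W(0)\in\cC_{\mu,R}$, the iterates of \eqref{MD} satisfy $D(W(k))\le\mu$ for all $k$, $W(k)/\log k\to\Wm$, and
\[
D(W(k))=\begin{cases}
O\big((\log\log k)^2/(\log k)^2\big)&\text{if }p\ge2,\\[2pt]
O\big(1/(\log k)^{2(p-1)}\big)&\text{if }1<p<2.
\end{cases}
\]
If $p\ge2$ and \textup{(SC)} holds, then $D(W(k))=O(1/(\log k)^2)$.
\end{theorem}

The radius $R$ given by the proof also serves for all smaller stepsizes. Moreover, the iteration can be restarted at any time. The rates therefore hold for \emph{every} trajectory of \eqref{MD} that diverges in the direction of $\Wm$, including all those covered by \citet{jta}.

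\begin{theorem}[Matching Lower Bounds]\label{thm:lower}
In the setting of Theorem~\ref{thm:main}, assume \textup{(NZ)}.
\begin{enumerate}
\item[(a)] If $p\le2$ and $\nabla\psi(W(0))$ is not in the span of the $A_j$, then $D(W(k))\asymp(\log k)^{-2(p-1)}$ for large $k$.
\item[(b)] If $p\ge2$, \textup{(SC)} holds, and $\sum_{j\in\cS}w_jA_j$ is not a multiple of $\nabla\psi(\Wm)$, then $D(W(k))\asymp(\log k)^{-2}$ for large $k$.
\item[(c)] If $p\ge2$ and \textup{(SC)} fails, then $\limsup_k\,(\log k/\log\log k)^2D(W(k))>0$.
\end{enumerate}
\end{theorem}

\begin{example}
All three cases occur. Take $n=1$, $T=3$, $d=2$, $y_1=1$, $z_1=(1,1)$, $v=(1,2)$, $X_{11}=0$ and $\alpha_1=1$.

If $X_{12}=(-1,0)$ and $X_{13}=(0,-1)$, then all entries of $\Wm$ equal $1/2$. The two multipliers are equal while the score gaps are $1$ and $2$, so (b) applies.

If $X_{12}=(-1,-1)$ and $X_{13}=(-2,0)$, then all entries of $\Wm$ equal $1/4$ and the score gaps are $3$ and $2$. Both constraints are active, but the second multiplier must vanish, so (c) applies.

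In both datasets the $A_j$ span a plane in $\R^{2\times2}$, so (a) applies to almost every $W(0)\in\cC_{\mu,R}$.
\end{example}

The proofs do not use monotonicity of the risk, which is why no condition on $\psi-\eta\cL$ is needed. We write the dual iterate as a multiple $\tau_k$ of the dual SVM direction plus a remainder $U_k$. The ratio $U_k/\tau_k$ follows a conditional gradient recursion for a convex function $f$ that is equivalent to $D$, and this keeps the iterates in the cone. Close to the SVM direction, the increments of $U_k$ are, up to exponentially small errors, negative multiples of the gradient of a convex function $F$. Comparing $W(k)$ with the SVM ray loses $F(0)-\inf F$ per unit of $\tau_k$. We compare it with a moving approximate minimizer of $F$ instead. The loss becomes summable, and the remaining term is linear in $U_k$ and can be absorbed.

\subsection{Optimizing Attention with Normalized Stepsizes}

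\begin{theorem}[Polynomial Schedules]\label{thm:poly}
Let $\eta_k=\eta(k+1)^\beta$ with $\eta>0$ and $\beta>-1$. There is an $R$ such that, if $W(0)\in\cC_{\mu,R}$, the iterates of \eqref{NMD} satisfy $D(W(k))\to0$. Moreover:
\begin{enumerate}
\item[(a)] If \textup{(NZ)} holds, then
\[
D(W(k))=O\big(k^{-2\min\{1,1+\beta\}}+k^{-2(1+\beta)/(p-1)}\log^2k\big).
\]
This is $O(k^{-2})$ whenever $\beta\ge0$ and $\beta>p-2$.
\item[(b)] If $\beta>\max\{0,p-2\}$, then $D(W(k))=O(k^{-\min\{1,1/(p-1)\}})$ even without \textup{(NZ)}.
\end{enumerate}
\end{theorem}

For $p=2$ and $\beta=0$, \eqref{NMD} is the algorithm of \citet{vdt}. Under their assumptions on the data, stepsize and initialization, they prove $\|W(k)\|_2\asymp k$ and $D(W(k))=O(k^{-1}\log^2k)$ for the top-scoring tokens. Their iterates thus enter $\cC_{\mu,R}$, and part (a) improves the bound to $O(k^{-2}\log^2k)$ from the same initializations.

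The two terms in (a) pull in opposite directions. Large steps make the norm large, which reduces the bias caused by the softmax. Small steps relative to that norm are needed to damp oscillations. The next schedule does these two jobs in turn.

\begin{theorem}[Warm-Up and Decay]\label{thm:exp}
Assume \textup{(SC)} and \textup{(NZ)}. There is an $\omega_0>0$ with the following property. For all $\omega\in(0,\omega_0]$ and $\eta>0$ there is an $R$ such that, if $W(0)\in\cC_{\mu,R}$, then \eqref{NMD} with
\[
\eta_k=\eta\,(1+\omega)^{\min\{k,\,2K-k\}},\qquad0\le k<2K,
\]
satisfies
\[
D(W(2K))\le C\,(1+\omega)^{-2K\min\{1,\,1/(p-1)\}}
\]
for every $K\ge1$, with $C$ independent of $K$.
\end{theorem}

\section{Conclusion and Future Work}

With a constant stepsize, the worst-case directional rate of $\ell_p$ mirror descent for one-layer attention is now known for every $p>1$. The logarithmic rate comes from the stepsize rule: normalization and scheduling make it quadratic or exponential on almost all data.

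Like the theorem they improve, our results are local and keep the decoder fixed. We have not tracked how the constants depend on the data, and Theorem~\ref{thm:exp} concerns the last iterate of a schedule whose length is fixed in advance. We do not know whether an exponential rate is possible without (SC) and (NZ), or what the sharp rate is when $v$ is trained as well.

\begin{thebibliography}{99}
\small
\bibitem[Bach(2015)]{bach} F.~Bach. Duality between subgradient and conditional gradient methods. \emph{SIAM J. Optim.}, 25:115--129, 2015.
\bibitem[Block and Levin(1970)]{bl} H.~D. Block and S.~A. Levin. On the boundedness of an iterative procedure for solving a system of linear inequalities. \emph{Proc. Amer. Math. Soc.}, 26:229--235, 1970.
\bibitem[Gelfand et~al.(2010)]{gelfand} A.~Gelfand, Y.~Chen, L.~van der Maaten, and M.~Welling. On herding and the perceptron cycling theorem. \emph{NeurIPS}, 2010.
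\bibitem[Goffin(1977)]{goffin} J.-L. Goffin. On convergence rates of subgradient optimization methods. \emph{Math. Programming}, 13:329--347, 1977.
\bibitem[Jacobs and Mont\'ufar(2026)]{jm} T.~Jacobs and G.~Mont\'ufar. Implicit bias of mirror flow in homogeneous neural networks: Sparse and dense feature learning. arXiv:2605.19458, 2026.
\bibitem[Ji and Telgarsky(2018)]{jt18} Z.~Ji and M.~Telgarsky. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.
\bibitem[Ji and Telgarsky(2021)]{jt21} Z.~Ji and M.~Telgarsky. Characterizing the implicit bias via a primal-dual analysis. \emph{ALT}, 2021.
\bibitem[Julistiono et~al.(2026)]{jta} A.~K. Julistiono, D.~Ataee Tarzanagh, and N.~Azizan. Optimizing attention with mirror descent: Generalized max-margin token selection. \emph{JMLR}, 27, 2026. arXiv:2410.14581.
\bibitem[Kale et~al.(2026)]{kale} S.~Kale, P.~Manupriya, P.~Marion, F.~Bach, and A.~Raj. Exponential convergence of (stochastic) gradient descent for separable logistic regression. arXiv:2602.18946, 2026.
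\bibitem[Soudry et~al.(2018)]{soudry} D.~Soudry, E.~Hoffer, M.~S. Nacson, S.~Gunasekar, and N.~Srebro. The implicit bias of gradient descent on separable data. \emph{JMLR}, 19, 2018.
\bibitem[Sun et~al.(2022)]{sun22} H.~Sun, K.~Ahn, C.~Thrampoulidis, and N.~Azizan. Mirror descent maximizes generalized margin and can be implemented efficiently. \emph{NeurIPS}, 2022.
\bibitem[Sun et~al.(2023)]{sun23} H.~Sun, K.~Gatmiry, K.~Ahn, and N.~Azizan. A unified approach to controlling implicit regularization via mirror descent. \emph{JMLR}, 24, 2023.
\bibitem[Tarzanagh et~al.(2023a)]{tlto} D.~Ataee Tarzanagh, Y.~Li, C.~Thrampoulidis, and S.~Oymak. Transformers as support vector machines. arXiv:2308.16898, 2023.
\bibitem[Tarzanagh et~al.(2023b)]{tlzo} D.~Ataee Tarzanagh, Y.~Li, X.~Zhang, and S.~Oymak. Max-margin token selection in attention mechanism. \emph{NeurIPS}, 2023.
\bibitem[Vasudeva et~al.(2024)]{vdt} B.~Vasudeva, P.~Deora, and C.~Thrampoulidis. Implicit bias and fast convergence rates for self-attention. arXiv:2402.05738, 2024 (revised version).
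\bibitem[Wang et~al.(2024)]{wmw} M.~Wang, Z.~Min, and L.~Wu. Achieving margin maximization exponentially fast via progressive norm rescaling. \emph{ICML}, 2024.
\bibitem[Wu et~al.(2023)]{wbl} J.~Wu, V.~Braverman, and J.~D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. \emph{NeurIPS}, 2023.
\bibitem[Yang et~al.(2026)]{yang} Y.~Yang, G.~Huang, X.~Wu, and S.~Li. The implicit bias of normalized momentum mirror descent for separable linear classification. arXiv:2612.14387, 2026.
\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}\label{app:aux}

\subsection{Additional Notations}

In this appendix, the positive constants $c,C$ and all implied constants depend only on the data, $v$, $l$, $p$ and $\mu$. They may change from line to line.

Let $\Lambda=\|\Wm\|_p$. Replacing $z_i$ by $\Lambda z_i$ and $W$ by $W/\Lambda$ preserves the logits and $D$. It multiplies the stepsize of \eqref{MD} by $\Lambda^{-p}$ and those of \eqref{NMD} by $\Lambda^{1-p}$. In the proofs of the theorems we may therefore assume that $W_*:=\Wm$ has $\|W_*\|_p=1$. Put
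\[
\psi^*=\tfrac1q\|\cdot\|_q^q,\qquad\theta_*=\nabla\psi(W_*),\qquad a=\max\{q,2\},\qquad b=\min\{q,2\}.
\]
Then $\nabla\psi^*=(\nabla\psi)^{-1}$, $\ip{\theta_*}{W_*}=\|\theta_*\|_q=1$, and $b-1=\min\{1,1/(p-1)\}$. Define the convex function
\[
f(u)=\psi^*(\theta_*+u)-\psi^*(\theta_*)-\ip{W_*}{u}.
\]
To a matrix $W$ with $D(W)<1$ we attach
\[
\tau=\ip{\nabla\psi(W)}{W_*},\qquad U=\nabla\psi(W)-\tau\theta_*,\qquad u=U/\tau,\qquad\rho=\tau^{q-1}.
\]
Homogeneity, together with $\ip{u}{W_*}=0$ and $\|\nabla\psi(W)\|_q=\|W\|_p^{p-1}$, gives
\begin{equation}\label{ident}
\tau=(1-D(W))\|W\|_p^{p-1},\qquad1+qf(u)=(1-D(W))^{-q},\qquad W=\rho\,(W_*+\nabla f(u)).
\end{equation}
Thus $D(W)\le\mu$ is equivalent to $f(u)\le\varphi_\mu:=((1-\mu)^{-q}-1)/q$. On this set $u$ is bounded, $D(W)\asymp f(u)$, and $\rho\le\|W\|_p\le C\rho$.

For $j\in\cS$ put $B_j=A_j-\theta_*$, so that $\ip{B_j}{W_*}=0$. Pairing \eqref{kkt} with $W_*$ shows that the multipliers are exactly the probability vectors $\lambda$ with $\sum_j\lambda_jB_j=0$. Since $w_j>0$ on $\cS$, we can define
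\begin{equation}\label{defF}
F(W)=\log\sum_{j\in\cS}w_je^{-\ip{B_j}{W}},\qquad\pi_j(W)=w_je^{-\ip{B_j}{W}-F(W)}.
\end{equation}
The function $F$ is convex, has a bounded Hessian, and satisfies $-\nabla F=\sum_j\pi_jB_j$.

\subsection{Lemma on the Dual Potential}

\begin{lemma}\label{lem:f}
On any bounded set, with constants depending on that set:
\begin{enumerate}
\item[(i)] $f(u')\le f(u)+\ip{\nabla f(u)}{u'-u}+C|u'-u|^b$;
\item[(ii)] $f(u)\ge c|u|^a$;
\item[(iii)] $\ip{\nabla f(u)}{u}\ge(b-C|u|)f(u)$.
\end{enumerate}
Under \textup{(NZ)} there is a $\varphi_1>0$ such that, on the convex set $\{f\le\varphi_1\}$, we have $cI\preceq\nabla^2f\preceq CI$ and $\nabla f(u)=Hu+O(|u|^2)$. Here $H=\nabla^2f(0)$ satisfies $H\theta_*=(q-1)W_*$.
\end{lemma}

\begin{proof}
The map $x\mapsto\operatorname{sign}(x)|x|^{q-1}$ is H\"older with exponent $b-1$ on bounded sets, which gives (i). The function $f$ is a sum of scalar functions $\phi$, one for each entry. At a zero entry of $\theta_*$ we have $\phi(x)=|x|^q/q$, so $\phi(x)\ge c|x|^a$ and $x\phi'(x)=q\phi(x)$. At a nonzero entry, $\phi$ is positive off the origin and smooth near it, with $\phi(0)=\phi'(0)=0<\phi''(0)$. Hence $\phi(x)\ge cx^2$ and $|x\phi'(x)-2\phi(x)|\le C|x|^3\le C|x|\phi(x)$. Summing over the entries gives (ii) and (iii).

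Under (NZ), every $\phi$ is smooth near $0$ with $\phi''(0)>0$. The last identity is Euler's formula for $\nabla\psi^*$, which is homogeneous of degree $q-1$.
\end{proof}

\subsection{Lemmas on the Support Tokens}

In this subsection $(B_j)_{j\in\cS}$ may be any finite family in a Euclidean space whose convex hull contains $0$. Let $\cS_+$ be the set of indices that have positive weight in some convex combination equal to $0$. Let $\Pi$ be the orthogonal projection onto $V=\operatorname{span}\{B_j:j\in\cS_+\}$. For the family defined above, (SC) means $\cS_+=\cS$.

\begin{lemma}\label{lem:split}
\begin{enumerate}
\item[(i)] $\min_{j\in\cS}\ip{B_j}{x}\le-c|\Pi x|$ for all $x$.
\item[(ii)] There is a $Q$ with $\Pi Q=0$ and $\ip{B_j}{Q}\ge1$ for all $j\in\cS\setminus\cS_+$. We take $Q=0$ if $\cS_+=\cS$.
\item[(iii)] The infimum $F_*$ of $F$ is finite, and some $Z_*\in V$ satisfies $F(Z_*+sQ)\le F_*+Ce^{-s}$ for all $s\ge0$.
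\end{enumerate}
\end{lemma}

\begin{proof}
By averaging, there is a probability vector $\lambda$ with support $\cS_+$ and $\sum_j\lambda_jB_j=0$. For a unit vector $x\in V$, the numbers $\ip{B_j}{x}$, $j\in\cS_+$, have $\lambda$-mean zero and are not all zero. Their minimum is therefore negative, and compactness gives (i).

Suppose that a convex combination of the $B_j$ with $j\notin\cS_+$ lies in $V$. Adding a large multiple of $\sum_j\lambda_jB_j=0$ to the resulting linear relation makes all its coefficients nonnegative. This contradicts the definition of $\cS_+$. So the convex hull of these $B_j$ is disjoint from $V$, and strict separation gives (ii).

Let $F_+\le F$ be defined as in \eqref{defF}, with the sum restricted to $\cS_+$. It depends only on $\Pi x$ and is coercive on $V$ by the proof of (i). It thus has a minimizer $Z_*\in V$. Now $e^{F(Z_*+sQ)}\le e^{F_+(Z_*)}+Ce^{-s}$, which gives $F_*=F_+(Z_*)$ and (iii).
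\end{proof}

\begin{lemma}\label{lem:cycle}
There is a constant $C$, depending only on the family, with the following property. Let $M>0$, and for $0\le k<K$ let
\[
x_{k+1}=x_k+h_k\sum_{j}\pi_{kj}B_j+\nu_k,\qquad0\le h_k\le M,
\]
where $\pi_k$ is a probability vector supported on $\{j:\ip{B_j}{x_k}\le\min_{j'}\ip{B_{j'}}{x_k}+M\}$. If $|x_0|+\sum_{k<K}|\nu_k|\le M$, then $|x_K|\le CM$.
\end{lemma}

\begin{proof}
By scaling, take $M=1$. Let $B=\max_j|B_j|$ and let $c$ be the constant of Lemma~\ref{lem:split}(i). Put
\[
r=B+(1+B^2/2)/c,\qquad s=1+B(r+B)+B^2/2,
\]
\[
\Psi(x)=\max\{|\Pi x|,r\}^2+|x-\Pi x-sQ|^2 .
\]
The function $\Psi$ is convex and $\sqrt\Psi$ is $1$-Lipschitz. Also $\Psi(x)\ge|x-sQ|^2$, with equality if $|\Pi x|\ge r$. We claim that $\Psi(x')\le\Psi(x)$ whenever $x'=x+hB_j$, $0\le h\le1$, and $\ip{B_j}{x}\le1-c|\Pi x|$.

\emph{Case 1: $|\Pi x'|>r$.} Then $|\Pi x|\ge r-B$, so $\ip{B_j}{x}\le-B^2/2$. Since $\ip{B_j}{Q}\ge0$,
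\[
\Psi(x')=|x'-sQ|^2\le|x-sQ|^2-hB^2+h^2B^2\le\Psi(x).
\]

\emph{Case 2: $|\Pi x'|\le r$.} The first term of $\Psi$ takes its least value at $x'$. If $j\in\cS_+$, the second term is unchanged. Otherwise, since $|\Pi x|\le r+B$, it increases by at most
\[
2h\ip{B_j}{x-\Pi x-sQ}+h^2B^2\le2h\big(1+B(r+B)-s\big)+hB^2=0 .
\]

This proves the claim. By Lemma~\ref{lem:split}(i), it applies at $x_k$ to every $j$ in the support of $\pi_k$. Convexity then gives $\sqrt{\Psi(x_{k+1})}\le\sqrt{\Psi(x_k)}+|\nu_k|$. Hence $|x_K|\le s|Q|+\sqrt{\Psi(0)}+1$.
\end{proof}

\subsection{Lemma on the Gradient of the Risk}

\begin{lemma}\label{lem:grad}
There are $\kappa>0$, $\bar\tau\ge1$ and $\mu_1\in(0,\mu]$ such that the following holds whenever $D(W)\le\mu$ and $\tau\ge\bar\tau$. Let $G=-\nabla\cL(W)$.
\begin{enumerate}
\item[(i)] $\kappa\rho\le m(W)\le C\rho$ and $\ip{G}{W_*}\asymp e^{-m(W)}$.
\item[(ii)] The matrix $\xi=G/\ip{G}{W_*}-\theta_*$ satisfies $\ip{\xi}{W_*}=0$, $|\xi|\le C$, and $\ip{W}{\xi}\le C-c|\Pi W|$.
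\item[(iii)] If $D(W)\le\mu_1$, then $\xi=-\nabla F(W)+O(e^{-\kappa\rho})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $m_j=\ip{A_j}{W}$ and $m=m(W)$. For $t\ne\alpha_i$, the attention weight of token $t$ is $\sigma_{it}=e^{-m_{it}}/(1+\sum_{t'\ne\alpha_i}e^{-m_{it'}})$. The argument of the $i$th loss term is $\gamma_{i\alpha_i}-\bar g_i$, where $\bar g_i=\sum_{t\ne\alpha_i}g_{it}\sigma_{it}$. Since $\partial\bar g_i/\partial m_{it}=-\sigma_{it}(g_{it}-\bar g_i)$, Assumption~\ref{ass} gives, for $m\ge0$,
\begin{equation}\label{grad}
G=-\frac1n\sum_{i}\sum_{t\ne\alpha_i}l'(\gamma_{i\alpha_i}-\bar g_i)\,\sigma_{it}(g_{it}-\bar g_i)A_{it}
=\sum_j\big(w_j+O(e^{-m})\big)e^{-m_j}A_j .
\end{equation}

Let $P=\{j:g_j>0\}$. The set $\{\|W\|_p=1,\ D(W)\le\mu\}$ is compact and consists of admissible matrices. So there is a $\kappa>0$ with $m\ge\kappa\rho$ and $m_j\ge m+\kappa\rho$ for all $j\notin P$. With $\Sigma=\sum_{j\in P}w_je^{-m_j}\asymp e^{-m}$ and $\hat\pi_j=w_je^{-m_j}/\Sigma$, we obtain
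\begin{equation}\label{grad2}
G/\Sigma=\sum_{j\in P}\hat\pi_jA_j+O(e^{-\kappa\rho}).
\end{equation}
Since $\ip{A_j}{W_*}\ge1$, we have $1-Ce^{-\kappa\rho}\le\ip{G}{W_*}/\Sigma\le C$. For large $\bar\tau$ this gives (i) and $|\xi|\le C$. The identity $\ip{\xi}{W_*}=0$ holds by definition.

Next, $\hat\pi_j(m_j-m)\le C(m_j-m)e^{-(m_j-m)}\le C$, so $\ip{G}{W}/\Sigma\le m+C$. As $me^{-\kappa\rho}$ is bounded, also $\ip{G}{W}/\ip{G}{W_*}\le m+C$. Therefore
\[
\ip{W}{\xi}\le m-\ip{\theta_*}{W}+C\le\min_{j\in\cS}\ip{B_j}{W}+C,
\]
and Lemma~\ref{lem:split}(i) completes (ii).

Finally, choose $\mu_1$ so small that the margin is attained only in $\cS$ when $D(W)\le\mu_1$. After decreasing $\kappa$, the same compactness argument gives \eqref{grad2} with $P=\cS$ for such $W$. Then $\hat\pi_j=\pi_j(W)$ and $\ip{G}{W_*}/\Sigma=1+O(e^{-\kappa\rho})$, which proves (iii).
\end{proof}

\subsection{Lemma on the Iterates}

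Write $W_k=W(k)$, give the subscript $k$ to all quantities attached to $W_k$, and put
\[
f_k=f(u_k),\qquad h_k=\tau_{k+1}-\tau_k,\qquad\epsilon_k=h_k/\tau_{k+1}.
\]

\begin{lemma}\label{lem:iter}
Consider the algorithm of Theorem~\ref{thm:main}, \ref{thm:poly} or \ref{thm:exp}, with $\omega_0$ small in the last case. If $R$ is large enough and $W_0\in\cC_{\mu,R}$, then for all $k$ we have $D(W_k)\le\mu$, $\bar\tau\le\tau_k<\tau_{k+1}\le2\tau_k$, $U_{k+1}=U_k+h_k\xi_k$, and
\begin{align}
f_{k+1}&\le f_k+\epsilon_k\ip{\nabla f(u_k)}{\xi_k-u_k}+C\epsilon_k^b,\qquad\ip{\nabla f(u_k)}{\xi_k}=\ip{W_k}{\xi_k}/\rho_k,\label{step}\\
\tau_{k+1}f_{k+1}&\le\tau_kf_k+C_0h_k\big(\rho_k^{-1}+\epsilon_k^{b-1}\big).\label{crude}
\end{align}
For \eqref{MD} we have $h_k\asymp\eta e^{-m(W_k)}$, and for \eqref{NMD} we have $c_0\eta_k\le h_k\le\eta_k$. For the schedule of Theorem~\ref{thm:exp}, $\epsilon_k\le\eta/\tau_0+\omega/c_0$.
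\end{lemma}

\begin{proof}
By \eqref{ident}, $\tau_0\ge(1-\mu)R^{p-1}$. Suppose inductively that Lemma~\ref{lem:grad} applies to $W_0,\dots,W_k$. The dual increment is a positive multiple of $G_k$, so it equals $h_k(\theta_*+\xi_k)$ with $h_k>0$. For \eqref{MD}, $h_k=\eta\ip{G_k}{W_*}$. For \eqref{NMD}, $h_k=\eta_k/\|\theta_*+\xi_k\|_q$, and $1\le\|\theta_*+\xi_k\|_q\le C$ by H\"older's inequality and Lemma~\ref{lem:grad}(ii). This proves the bounds on $h_k$ and the recursions
\[
U_{k+1}=U_k+h_k\xi_k,\qquad u_{k+1}=u_k+\epsilon_k(\xi_k-u_k).
\]
Now \eqref{step} follows from Lemma~\ref{lem:f}(i), \eqref{ident} and $\ip{\xi_k}{W_*}=0$. Since $\ip{\nabla f(u)}{u}\ge f(u)$ and $\ip{W_k}{\xi_k}\le C$, multiplying by $\tau_{k+1}$ gives \eqref{crude}.

To close the induction it suffices, by \eqref{crude}, to ensure that $\epsilon_k\le1/2$ and $C_0(\rho_0^{-1}+\epsilon_k^{b-1})\le\varphi_\mu$. For \eqref{MD}, $\epsilon_k\le C\eta/\tau_0$. For \eqref{NMD},
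\[
\epsilon_k\le\frac{\eta_k}{\tau_0+c_0\sum_{i\le k}\eta_i}.
\]
For a polynomial schedule, $\eta_k/\sum_{i\le k}\eta_i\to0$, so this bound tends to $0$ uniformly in $k$ as $\tau_0\to\infty$. For the schedule of Theorem~\ref{thm:exp}, $\eta_k\le\eta+\omega\sum_{i<k}\eta_i$, so the bound is at most $\eta/\tau_0+\omega/c_0$. Both requirements therefore hold for large $R$ and small $\omega_0$.
\end{proof}

Since $\tau_{k+1}\le2\tau_k$, we have $h_k\tau_k^{-s}\le2^s\int_{\tau_k}^{\tau_{k+1}}x^{-s}\,dx$ for $s>0$. Consequently
\begin{equation}\label{sums}
\sum_{k<K}h_k\tau_k^{-s}\le\begin{cases}C_s\tau_K^{1-s}&\text{if }0<s<1,\\ C_s&\text{if }s>1.\end{cases}
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

In this section and the next two, constants may also depend on the stepsize parameters and on $W_0$.

\medskip\noindent\textbf{Step 1: convergence and norm growth.}
Lemmas~\ref{lem:grad} and~\ref{lem:iter} give $ce^{-C\rho_k}\le h_k\le Ce^{-\kappa\rho_k}$. The lower bound forces $\tau_k\to\infty$. With $s=(b-1)/2$, we have $\rho_k^{-1}+\epsilon_k^{b-1}\le C\tau_k^{-s}$. So \eqref{crude} and \eqref{sums} give $f_k\le C\tau_k^{-s}$. By Lemma~\ref{lem:f}(ii) and \eqref{sums},
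\begin{equation}\label{summable}
u_k\to0,\qquad\sum_k\epsilon_k|u_k|<\infty .
\end{equation}
Hence $W_k/\rho_k\to W_*$ and $m(W_k)/\rho_k\to1$.

For $\delta\in(0,1)$ it follows that $c_\delta e^{(1-\delta)\rho_i}\le1/h_i\le C_\delta e^{(1+\delta)\rho_i}$ for all $i$. The $h_i$ are bounded and $\tau_k\to\infty$. So for large $k$, the indices $i<k$ with $\rho_i\ge(1-\delta)\rho_k$ satisfy $\sum h_i\ge1$. Writing $k=\sum_{i<k}h_i\cdot h_i^{-1}$, we get
\[
c_\delta e^{(1-\delta)^2\rho_k}\le k\le C_\delta\tau_ke^{(1+\delta)\rho_k}.
\]
Since $\tau_k=\rho_k^{p-1}$ and $\delta$ is arbitrary,
\begin{equation}\label{growth}
\rho_k/\log k\to1,\qquad W_k/\log k\to W_* .
\end{equation}

\medskip\noindent\textbf{Step 2: an energy inequality.}
Let $E_k=\tau_k^bf_k$. Insert Lemma~\ref{lem:f}(iii) into \eqref{step} and multiply by $\tau_{k+1}^b$. We use
\[
(1-b\epsilon_k)\tau_{k+1}^b\le(1-\epsilon_k)^b\tau_{k+1}^b=\tau_k^b,\qquad0\le\tau_{k+1}^{b-1}-\tau_k^{b-1}\le h_k^{b-1},
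\]
and the boundedness of $\ip{\nabla f(u_k)}{\xi_k}$. The result is
\[
E_{k+1}\le(1+C\epsilon_k|u_k|)E_k+\tau_k^{b-q}h_k\ip{W_k}{\xi_k}+Ch_k^b .
\]
Take the comparator $Z_k=Z_*+2(\log\tau_k)Q$. For large $k$, Lemma~\ref{lem:grad}(iii), the convexity of $F$ and Lemma~\ref{lem:split}(iii) give
\[
\ip{W_k-Z_k}{\xi_k}\le F(Z_k)-F(W_k)+C|W_k-Z_k|e^{-\kappa\rho_k}\le C\tau_k^{-2}.
\]
Also $h_k^{b-1}\le C\tau_k^{-2}$, because $h_k\le Ce^{-\kappa\rho_k}$. With $Y_k=\tau_k^{b-q}Z_k$, we obtain for large $k$
\begin{equation}\label{energy}
E_{k+1}\le(1+C\epsilon_k|u_k|)E_k+\ip{Y_k}{U_{k+1}-U_k}+Ch_k\tau_k^{-2}.
\end{equation}

\medskip\noindent\textbf{Step 3: summation by parts.}
By \eqref{summable}, choose $k_0$ such that \eqref{energy} holds for $k\ge k_0$ and its coefficients satisfy $\sum_{k\ge k_0}C\epsilon_k|u_k|\le1/2$. Let $M_K=\max_{k_0\le k\le K}E_k$. Sum \eqref{energy} from $k_0$ up to the index that attains this maximum. Summation by parts and \eqref{sums} give
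\begin{equation}\label{abel}
\tfrac12M_K\le C+\max_{k_0\le k\le K}|Y_k||U_k|+\sum_{k=k_0}^{K-1}|Y_{k+1}-Y_k||U_{k+1}| .
\end{equation}
By Lemma~\ref{lem:f}(ii), $|U_k|\le C\tau_k^{1-b/a}M_K^{1/a}$ for $k_0\le k\le K$. Put $L_k=1+|Q|\log\tau_k$.

\emph{Case $p\ge2$.} Here $a=2$, $b=q$ and $Y_k=Z_k$. The maximum of $|Y_k|$ and the sum of $|Y_{k+1}-Y_k|$ are both at most $CL_K$. So \eqref{abel} gives $M_K\le C+CL_K\tau_K^{1-q/2}M_K^{1/2}$. Hence $M_K\le CL_K^2\tau_K^{2-q}$, and
\[
f_K\le CL_K^2\tau_K^{2-2q}=CL_K^2/\rho_K^2 .
\]
By \eqref{growth}, $L_K=O(\log\log K)$. Under (SC), $Q=0$ and $L_K=1$.

\emph{Case $p<2$.} Here $a=q$ and $b=2$. Let $s'=q+2/q-3=(q-1)(q-2)/q>0$. The mean value theorem gives $|Y_{k+1}-Y_k|\le Ch_kL_k\tau_k^{1-q}$. Therefore
\[
|Y_k||U_k|\le CL_k\tau_k^{-s'}M_K^{1/q},\qquad|Y_{k+1}-Y_k||U_{k+1}|\le Ch_kL_k\tau_k^{-1-s'}M_K^{1/q}.
\]
By \eqref{sums} and \eqref{abel}, $M_K\le C+CM_K^{1/q}$. So $M_K$ is bounded, and $f_K\le C\tau_K^{-2}=C\rho_K^{-2(p-1)}$.

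In both cases the theorem follows from $D(W_K)\asymp f_K$ and \eqref{growth}.\qed

\section{Proof of Theorem~\ref{thm:lower}}

The upper bounds are in Theorem~\ref{thm:main}. By (NZ) and Lemma~\ref{lem:f}, for large $k$,
\begin{equation}\label{equiv}
D(W_k)\asymp|u_k|^2\asymp|\nabla f(u_k)|^2 .
\end{equation}

\medskip\noindent\textbf{Part (a).}
All gradients, and $\theta_*$, lie in the span of the $A_j$. So $|U_k|$ is at least the distance from $\nabla\psi(W_0)$ to this span. Thus $|u_k|\ge c/\tau_k=c\rho_k^{1-p}$, and \eqref{growth} and \eqref{equiv} give the claim.

\medskip\noindent\textbf{Part (b).}
The hypothesis implies $\nabla F(0)\ne0$, so we can fix $F_1$ with $F_*<F_1<F(0)$. Under (SC), Lemma~\ref{lem:split} gives $F(W)=F(\Pi W)\ge c|\Pi W|-C$ and $F(Z_*)=F_*$. By convexity,
\[
F(W)-F_*\le|\nabla F(W)||\Pi W-Z_*|\le C|\nabla F(W)|\,(1+F(W)-F_*).
\]
Hence $|\nabla F|\ge c$ on $\{F\ge F_1\}$.

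Let $\delta_k=h_k\tau_k^{q-2}$. Then $\delta_k\to0$ and $\sum_k\delta_k\ge\sum_k\log(\tau_{k+1}/\tau_k)=\infty$. Homogeneity of $\nabla\psi^*$ and its smoothness near $\theta_*$ give
\begin{align*}
W_{k+1}-W_k&=\rho_k\Big[\nabla\psi^*\Big(\theta_*+u_k+\frac{h_k}{\tau_k}(\theta_*+\xi_k)\Big)-\nabla\psi^*(\theta_*+u_k)\Big]\\
&=\delta_k\big(H\theta_*+H\xi_k+o(1)\big).
\end{align*}
The matrix $H\theta_*=(q-1)W_*$ is orthogonal to $\nabla F$. So Lemma~\ref{lem:grad}(iii) yields
\[
F(W_{k+1})-F(W_k)=-\delta_k\big(\ip{\nabla F(W_k)}{H\nabla F(W_k)}+o(1)\big).
\]
These increments tend to zero, and for large $k$ they are at most $-c\delta_k$ whenever $F(W_k)\ge F_1$. Therefore $\limsup_kF(W_k)\le F_1<F(0)$. By \eqref{ident}, $F(W_k)=F(\rho_k\nabla f(u_k))$. Continuity of $F$ at $0$ now gives $\liminf_k\rho_k|\nabla f(u_k)|>0$, and \eqref{growth} and \eqref{equiv} finish the proof.

\medskip\noindent\textbf{Part (c).}
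Suppose that the limit superior is zero. Then $\rho_k|u_k|$ and $\rho_k|\nabla f(u_k)|$ are $o(\log\tau_k)$. So $\ip{B_j}{W_k}=o(\log\tau_k)$ and $\pi_j(W_k)=\tau_k^{-o(1)}$ for every $j\in\cS$. Put $s=(q-1)/2\le1/2$. As $\cS\ne\cS_+$, for large $k$ we have
\[
\ip{Q}{\xi_k}\ge\sum_{j\in\cS\setminus\cS_+}\pi_j(W_k)-Ce^{-\kappa\rho_k}\ge\tau_k^{-s}.
\]
Multiplying by $h_k$ and summing gives $\ip{Q}{U_K}\ge\tau_K^{1-s}-C$. Hence $|u_K|\ge c\tau_K^{-s}=c\rho_K^{-1/2}$ for large $K$. This contradicts $\rho_K|u_K|=o(\log\tau_K)$.\qed

\section{Proof of Theorem~\ref{thm:poly}}

By Lemma~\ref{lem:iter}, for $k\ge1$,
\[
h_k\asymp k^\beta,\qquad\tau_k\asymp k^{1+\beta},\qquad\epsilon_k\asymp1/k,\qquad\rho_k\asymp k^{(1+\beta)/(p-1)}.
\]
Summing \eqref{crude} gives $\tau_Kf_K=o(\tau_K)$, so $D(W_K)\to0$. If $\beta>\max\{0,p-2\}$, then $\rho_k\ge ck$, and the same sum gives
\[
\tau_Kf_K\le C+C\sum_{k=1}^Kk^{\beta+1-b}\le CK^{\beta+2-b}.
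\]
This proves (b).

Now assume (NZ). We apply Lemma~\ref{lem:cycle} to $x_k=H^{1/2}U_k$ and the family $\widetilde B_j=H^{1/2}B_j$. For large $k$, \eqref{ident} and Lemma~\ref{lem:f} give
\[
\ip{B_j}{W_k}=\rho_k\ip{B_j}{\nabla f(u_k)}=\tau_k^{q-2}\big(\ip{\widetilde B_j}{x_k}+O(|u_k||U_k|)\big).
\]
Discard from $\pi(W_k)$ the indices with $\ip{B_j}{W_k}>\min_{j'}\ip{B_{j'}}{W_k}+2\log\tau_k$. Their total weight is $O(\tau_k^{-2})$. Renormalize the rest to a probability vector $\pi_k$. By Lemma~\ref{lem:grad}(iii),
\[
x_{k+1}=x_k+h_k\sum_j\pi_{kj}\widetilde B_j+\nu_k,\qquad|\nu_k|\le Ch_k\tau_k^{-2},
\]
and $\sum_k|\nu_k|\le C$ by \eqref{sums}. Every $j$ in the support of $\pi_k$ satisfies
\[
\ip{\widetilde B_j}{x_k}\le\min_{j'}\ip{\widetilde B_{j'}}{x_k}+2\tau_k^{2-q}\log\tau_k+C|u_k||U_k| .
\]
Start at a large index $k_0$ and let $N_K=\max_{k_0\le k\le K}|U_k|$. Lemma~\ref{lem:cycle}, applied up to each index in $[k_0,K]$, gives
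\[
N_K\le C\Big(1+|U_{k_0}|+\max_{k\le K}\big(h_k+\tau_k^{2-q}\log\tau_k\big)\Big)+CN_K\sup_{k\ge k_0}|u_k| ,
\]
with $C$ independent of $k_0$. Since $u_k\to0$, we can fix $k_0$ so that the last term is at most $N_K/2$. On $[1,\infty)$ the function $x^{2-q}\log x$ is increasing if $q\le2$ and bounded otherwise. Hence
\[
|u_K|\le\frac{C(1+K^\beta+\tau_K^{2-q}\log\tau_K)}{\tau_K}\le C\Big(K^{-1-\beta}+K^{-1}+\frac{\log K}{\rho_K}\Big).
\]
Squaring and using $D(W_K)\asymp|u_K|^2$ proves (a).\qed

\section{Proof of Theorem~\ref{thm:exp}}

Unprimed constants are as in Appendix~\ref{app:aux}. Constants $C'$ may also depend on $\eta$, $\omega$ and $W_0$, but not on $K$. We will choose a small $\varphi\in(0,\varphi_1]$ such that $f(u)\le\varphi$ implies $D(W)\le\mu_1$, then $\omega_0\le1$, and then $R$. The constants $c_1,c_2,C_1,C_2$ below do not depend on these choices. Since $D(W_{2K})\le1$, it suffices to treat large $K$.

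\medskip\noindent\textbf{Step 1: the warm-up.}
Summing \eqref{crude} gives
\[
f_k\le\frac{\tau_0f_0}{\tau_k}+C_0\Big(\rho_0^{-1}+\Big(\frac\eta{\tau_0}+\frac\omega{c_0}\Big)^{b-1}\Big).
\]
For small $\omega_0$ and large $R$, the second term is at most $\varphi/2$. As $\tau_k\ge c_0\eta k$, there is a $k_0$ independent of $K$ such that $f_k\le\varphi$ for $k_0\le k\le2K$. Take $K\ge k_0$, so that $U_{k_0}$ does not depend on $K$. By (SC) and Lemma~\ref{lem:grad}(iii), $|\xi_k-\Pi\xi_k|\le Ce^{-\kappa\rho_k}$ for $k\ge k_0$. So \eqref{sums} gives $|U_k-\Pi U_k|\le C'$ for $k_0\le k\le2K$.

\medskip\noindent\textbf{Step 2: the restoring force.}
On $\{f\le\varphi_1\}$, Lemma~\ref{lem:f} gives
\[
c|u|^2\le\ip{\nabla f(u)}{u}\le|\Pi\nabla f(u)||u|+C|u||u-\Pi u| .
\]
Hence $|\Pi\nabla f(u_k)|\ge c\sqrt{f_k}-C'/\tau_k$. Since $\Pi W_*=0$, we have $\Pi W_k=\rho_k\Pi\nabla f(u_k)$. Lemma~\ref{lem:grad}(ii) then shows that, for $K\le k<2K$ and a suitable $c_1>0$,
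\[
\ip{\nabla f(u_k)}{\xi_k}\le\frac C{\rho_k}-c|\Pi\nabla f(u_k)|\le-4c_1\sqrt{f_k}+c_1\delta,\qquad\delta:=C'\tau_K^{1-b}.
\]
Both $u_k$ and $u_{k+1}$ lie in $\{f\le\varphi_1\}$, where the Hessian is bounded. So \eqref{step} holds with $C_1\epsilon_k^2$ in place of $C\epsilon_k^b$. Using $\ip{\nabla f(u_k)}{u_k}\ge0$, we obtain
\begin{equation}\label{drift}
f_{k+1}\le f_k-4c_1\epsilon_k\sqrt{f_k}+C_1\epsilon_k^2+c_1\epsilon_k\delta .
\end{equation}

\medskip\noindent\textbf{Step 3: the decay.}
For $K\le k\le2K$, summing the stepsizes gives
\[
c_0\eta\frac{(1+\omega)^K-1}{\omega}\le\tau_k\le\tau_0+2\eta\frac{(1+\omega)^{K+1}}\omega .
\]
Put $\zeta_i=(1+\omega)^{-i}$. For large $K$ it follows that
\[
c_2\omega\zeta_i\le\epsilon_{K+i}\le C_2\omega\zeta_i\quad(0\le i<K),\qquad\delta\le C'\zeta_K^{\,b-1}.
\]
Choose $\varphi$ with $\sqrt\varphi\le c_1c_2$, and let $r_i=\sqrt\varphi\,\zeta_i+\delta$. We prove by induction that $f_{K+i}\le r_i^2$ for $0\le i\le K$. Step~1 gives the case $i=0$.

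Let $\epsilon=\epsilon_{K+i}$. Since $\epsilon\le C_2\omega r_i/\sqrt\varphi$, a small $\omega_0$ ensures $4c_1\epsilon\le r_i$ and $C_1\epsilon\le c_1r_i$. By the first inequality, the convex function $x^2-4c_1\epsilon x$ attains its maximum over $[0,r_i]$ at $r_i$. So \eqref{drift}, the second inequality and $\delta\le r_i$ give
\[
f_{K+i+1}\le r_i^2-2c_1\epsilon r_i\le(r_i-c_1\epsilon)^2 .
\]
Finally, $r_i\ge c_1\epsilon\ge\sqrt\varphi\,\omega\zeta_i\ge r_i-r_{i+1}$, which completes the induction. We conclude that
\[
D(W_{2K})\le Cr_K^2\le C'(1+\omega)^{-2K(b-1)},
\]
and $b-1=\min\{1,1/(p-1)\}$.\qed

\section{Proof of Proposition~\ref{prop:generic}}

For $j=(i,t)$ let $\Delta_j=X_{i\alpha_i}-X_{it}$. The SVM depends only on $(\Delta,z)$. In both models, the map from the data to $(\Delta,z)$ is a linear surjection. It is therefore enough to show that the exceptional pairs $(\Delta,z)$ form a null set.

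\emph{Condition \textup{(SC)}.} If it fails, then some active constraint $j$ has $\lambda_j=0$ in a solution of \eqref{kkt}. For a given $j$, the set of $(\Delta,z)$ where this happens is a projection of a closed set, so it is measurable. On this set, $\Wm$ is also the unique solution $W^{-j}$ of the problem without constraint $j$, and $W^{-j}$ does not depend on $\Delta_j$. With the other variables fixed, the equation $\Delta_j^\top W^{-j}z_i=1$ confines $\Delta_j$ to a hyperplane or to the empty set. Fubini's theorem shows that the set is null.

\emph{Condition \textup{(NZ)}.} Fix a nonempty set $\mathcal Z$ of matrix entries and a nonempty set $J$ of constraints. Consider the pairs $(\Delta,z)$ for which $\Wm$ vanishes exactly on $\mathcal Z$ and some multiplier $\lambda$ has support $J$. Put $\Delta_j'=\lambda_j\Delta_j$ for $j\in J$ and $\Delta_j'=\Delta_j$ otherwise. Then
\[
\nabla\psi(\Wm)=\Theta(\Delta',z):=\sum_{j=(i,t)\in J}\Delta_j'z_i^\top .
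\]
Every entry of $\Theta$ is a nonzero polynomial, so $(\Delta',z)$ lies in the null set $N$ on which the entries in $\mathcal Z$ vanish. Define $\widehat W(\Delta',z)$ to equal $\nabla\psi^*(\Theta)$ off $\mathcal Z$ and $0$ on $\mathcal Z$. The constraints in $J$ are active, so we recover $\Delta$ by
\[
\Delta_j=\frac{\Delta_j'}{\Delta_j'^\top\widehat W(\Delta',z)z_i}\quad(j\in J),\qquad\Delta_j=\Delta_j'\quad(j\notin J).
\]
This map $(\Delta',z)\mapsto(\Delta,z)$ is smooth on the open set where the denominators and the entries of $\Theta$ off $\mathcal Z$ are nonzero. It acts between spaces of equal dimension, so the image of the part of $N$ in this open set is null. A finite union over $(\mathcal Z,J)$ finishes the proof.\qed

\end{document}
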